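\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amssymb,a4wide,amsthm,amsfonts}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prob}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ve}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title[Controllability of the thin film equation]{Approximate controllability of the thin film equation: Shaping a one-dimensional film by time-dependent gravity alone}
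\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the one-dimensional thin film equation with mobility $y^\beta$, $\beta>0$, where the only control is the strength of gravity, a scalar function of time of arbitrary sign and size. The closure of the reachable set is determined for every positive initial profile in $H^2$. Unless this profile has one of the mirror symmetries which the equation preserves, it can be steered arbitrarily close to every positive profile of the same mass. The film does not rupture on the way, and the time needed depends on the data and on the accuracy. The proof uses two nonlinear resonances to approach the unstable manifolds of the flat film, and shows that the union of these manifolds is dense. If gravity is replaced by an arbitrary potential which depends on time and on the film height, the same conclusion holds in any prescribed time.
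\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega=(0,\pi)$, $\beta>0$, and $0\le C_0<1<C_1\le\infty$ be given. A viscous film of mean height one, which is driven by surface tension and by a vertical gravitational field of strength $u=u(t)$, has a height $y$ that satisfies
\begin{equation}\label{eq:tf}
y_t=-(y^\beta y_{xxx})_x-u(t)\,(y^\beta y_x)_x ,
\end{equation}
with $y(0,\cdot)=y_0$ and $y_x=y_{xxx}=0$ at $x=0,\pi$. We extend all profiles by even reflection to $\T=\R/2\pi\mathbb Z$, and use the state space
\[
\cM:=\Big\{y\in H^2(\T):\ y\text{ is even},\ \frac1{2\pi}\int_\T y\dd x=1,\ C_0<y<C_1\Big\}.
\]
This paper is concerned with the following problem.

\begin{prob}\label{prob}
Let $y_0,\tilde y\in\cM$ and $\delta>0$. Find $T>0$ and a piecewise constant $u:[0,T]\to\R$ such that the solution of \eqref{eq:tf} stays in $\cM$ and satisfies $\|y(T)-\tilde y\|_{H^2}<\delta$.
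\end{prob}

The film lies on top of the substrate if $u<0$, and hangs below it if $u>0$. One may think of a substrate which is accelerated vertically, with the inertia of the fluid neglected. The no-slip condition corresponds to $\beta=3$.

The problem is motivated by the work of Klein and Prohl \cite{KP}, who want to give a film on a wafer a prescribed profile while a state constraint prevents its rupture. Their control is a source which can be chosen freely at every point in space and time, subject to conservation of mass. They point out that a conservative force in the Navier--Stokes equations leads instead to
\begin{equation}\label{eq:g}
y_t=-(y^\beta y_{xxx})_x-(g\,y_x)_x ,
\end{equation}
where the potential $g=g(y)$ is to be found. They leave this problem aside for lack of a method, and remark that in practice $g$ would have to be taken from a specific class, such as sums of given potentials. We allow $g$ to depend on time as well. Equation \eqref{eq:tf} is then the case of a single given potential, $g=u(t)y^\beta$.

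Such a control does not distinguish between the points of $\Omega$. In particular, for every $p\ge1$ it preserves the set $\cM_p$ of all $2\pi/p$-periodic profiles in $\cM$, i.e., of those which are mirror symmetric about all multiples of $\pi/p$. We call $y_0$ \emph{non-symmetric} if it belongs to no $\cM_p$ with $p\ge2$. Our main result, Theorem~\ref{thm:main}, says that symmetry is the only obstruction:
\begin{quote}
\emph{If $y_0$ is non-symmetric, then Problem~\ref{prob} is solvable for all $\tilde y\in\cM$ and all $\delta>0$. If $y_0$ has minimal period $2\pi/p$, then it is solvable for all $\delta>0$ exactly when $\tilde y\in\cM_p$.}
\end{quote}
This holds for every $\beta>0$, with no smallness or genericity assumption. Targets with dry regions can be approximated uniformly (Corollary~\ref{cor:dry}). We obtain no bound on $T$ or on the size of $u$. If the whole potential $g(t,y)$ in \eqref{eq:g} may be chosen, then any $T>0$ can be prescribed (Theorem~\ref{thm:short}), and the tracking term in the cost functional of \cite{KP} has infimum zero for non-symmetric $y_0$ and for targets which respect the mass and the bounds (Corollary~\ref{cor:track}).

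The analysis of \eqref{eq:tf} with $u=0$ goes back to Bernis and Friedman \cite{BF}. Optimal control of films by blowing and suction is studied in \cite{TGPP}, numerical optimization of the tilt of a substrate in \cite{BS}, and the stabilizing effect of vertical vibration in \cite{TVK}. The closest controllability results known to us concern semilinear equations. Global approximate controllability in small time is proved in \cite{HMT} for the Cahn--Hilliard equation with an additive force in finitely many Fourier modes, and in \cite{DPU,MM} for equations of second and fourth order with several bilinear controls. These works follow the method of Agrachev and Sarychev \cite{AS}, which generates new directions from the spatial profiles of the actuators. A spatially uniform source for the linear heat equation is treated in \cite{Bou}; it acts on the eigenfunctions through the Dirichlet condition. Neither mechanism is present in \eqref{eq:tf}. There is no actuator profile, the flat film $y=1$ is an equilibrium for every $u$, and the linearization there cannot change the sign of any Fourier coefficient. Moreover, the formal limit of a strong short pulse $u>0$ is an ill-posed backward diffusion.

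We proceed as follows.
\begin{itemize}
\item Strong stabilizing gravity levels the film, and no symmetry is created on the way (section~\ref{sec:state}).
\item For constant $u\in(n^2,(n+1)^2)$ the flat film has an unstable manifold of dimension $n$ (section~\ref{sec:local}). We show by induction on $n$ that all these manifolds are approximately reachable (section~\ref{sec:reach}).
\item The induction step rests on two resonances (section~\ref{sec:res}). At $u=n^2+n+1$ the first Fourier mode generates the mode $n$. At $u=2n^2+3n+2$ the modes $1$ and $n$ generate the mode $n+1$, whose interaction with the mode $n$ then cancels the first mode.
\item The union of the unstable manifolds is dense in $\cM$, because they contain orbits which shadow time-reversed solutions of the porous medium equation (section~\ref{sec:dense}).
\end{itemize}
General potentials are treated in section~\ref{sec:short}.

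Several of our tools are classical. Section~\ref{sec:local} adapts the Lyapunov--Perron method, Shilnikov's boundary value problem \cite{Sh}, and the inclination lemma \cite{Pa}. The use of higher order terms and of non-trivial reference trajectories is in the spirit of the power series and return methods \cite{Co}; see \cite{BM} for quadratic effects in parabolic equations with a scalar input. The combination of a high order approximate solution with a linear estimate in section~\ref{sec:dense} is a standard device for singular perturbations, cf.~\cite{ABC}. We are not aware of an earlier controllability result for \eqref{eq:tf} or \eqref{eq:g}, nor of an earlier proof that the unstable manifolds are dense.

We write $L^2(H^4)$, $H^1(L^2)$, etc.\ for Bochner spaces, and $(\cdot,\cdot)$ for the scalar product of $L^2(\T)$. A \emph{trajectory} is a solution of \eqref{eq:tf} with piecewise constant $u$. The letters $c,C$ denote positive constants which may change from line to line.

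\section{The state equation}\label{sec:state}

\subsection{Well-posedness and reachable sets}

We only deal with positive solutions, for which \eqref{eq:tf} is uniformly parabolic with analytic coefficients. The following facts are standard; see \cite[Chapter 5]{PS} and \cite{An}, and \cite{BF} for the continuation criterion.

\begin{lemma}\label{lem:wp}
Let $u\in\R$, and let $y_0\in H^2(\T)$ be positive. Then \eqref{eq:tf} has a unique maximal positive solution $S_u(t)y_0$, which belongs to $L^2(H^4)\cap H^1(L^2)$ locally in time.
\begin{enumerate}
\item The map $(t,y_0)\mapsto S_u(t)y_0\in H^2$ has a relatively open domain, and it is continuous together with its directional derivatives in $y_0$. For $t>0$ it is real analytic with values in every $H^k$.
\item The solution can be continued as long as it is bounded in $H^1$ and bounded away from zero.
\item The mean value, evenness, and all periods of $y_0$ are preserved.
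\end{enumerate}
Apart from analyticity, the same holds for \eqref{eq:g} with smooth $g=g(t,y)$.
\end{lemma}

For an open set $\cO\subset\cM$ and $y_0\in\cO$, let $\cR(y_0;\cO)$ be the closure in $\cO$ of the set of end points of all trajectories which start at $y_0$ and stay in $\cO$. By continuous dependence, this set is \emph{invariant}: it contains every trajectory in $\cO$ which starts at one of its points. We will also use the scaling
\begin{equation}\label{eq:scale}
\big(y(t,x),u(t)\big)\mapsto\big(y(p^4t,px),\,p^2u(p^4t)\big),\qquad p\in\mathbb N,
\end{equation}
which maps the trajectories in $\cM$ onto those in $\cM_p$.

\subsection{Properties of solutions}

The first lemma shows that symmetries cannot be created. Its proof is the Dirichlet quotient argument of \cite{BT}.

\begin{lemma}\label{lem:bu}
Let $y(t)=S_u(t)y_0$, $p\ge2$, and $d(t,x):=y(t,x)-y(t,x+2\pi/p)$. If $d(0)\ne0$, then $d(t)\neq0$ for all $t$. If in addition $y(t)\to1$ exponentially in $H^2$, then $\|d_x(t)\|_{L^2}\ge ce^{-Ct}$.
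\end{lemma}

\begin{proof}
We start at a small positive time, so that $y$ is smooth. Let $\hat y=y-d$, $m=y^\beta$, and $w=d_x$. Then
\[
w_t+(mw_{xx})_{xx}+uw_{xx}=f:=-\big(u(m-1)w+bd\big)_{xx},\qquad
b:=\frac{y^\beta-\hat y^\beta}{y-\hat y}\,(\hat y_{xx}+u\hat y)_x .
\]
Since $d$ has mean zero, $\|f\|_{L^2}\le\gamma\|w\|_{H^2}$ with $\gamma=C(\|m-1\|_{C^2}+\|b\|_{C^2})$. Put $Aw=(mw_{xx})_{xx}+uw_{xx}+Kw$, with $K$ so large that $(Aw,w)\ge c\|w\|_{H^2}^2$. As long as $w\ne0$, the quotient $q=(Aw,w)/\|w\|_{L^2}^2$ satisfies
\[
\tfrac12q'\|w\|_{L^2}^2=\tfrac12(m_tw_{xx},w_{xx})-\|Aw-qw\|_{L^2}^2+(Aw-qw,f).
\]
Hence $q'\le C(\|m_t\|_{L^\infty}+\gamma^2)q$, and $q$ is bounded on bounded time intervals. If $y\to1$ exponentially, then $m_t$ and $\gamma$ decay exponentially by smoothing and interpolation, so $q$ is bounded for all times. Both claims now follow from $\frac{\mathrm d}{\mathrm dt}\log\|w\|_{L^2}\ge-q-C\gamma\sqrt q$.
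\end{proof}

Let $a:(0,\infty)\to(0,\infty)$ be smooth. For smooth data in $\cM$, the equation
\begin{equation}\label{eq:pme}
z_s=(a(z)z_x)_x
\end{equation}
has a global smooth solution. It stays between the extreme values of the data and converges to $1$ exponentially, with all derivatives; see, e.g., \cite{Va}. For $a(z)=z^\beta$ this is the porous medium equation.

\begin{lemma}\label{lem:level}
Let $y_0\in\cM$ be smooth, let $z$ solve \eqref{eq:pme} with $z(0)=y_0$, and let $S>0$. For small $\ve>0$, the solution $y$ of \eqref{eq:g} with $g=-a(y)/\ve$ stays in $\cM$ up to the time $\ve S$, and $y(\ve\,\cdot)\to z$ in $L^2(0,S;H^2)$ as $\ve\to0$. In particular, $1\in\cR(y_0;\cM)$ for every $y_0\in\cM$.
\end{lemma}

\begin{proof}
In the time $s=t/\ve$, the difference $w=y-z$ has mean zero and solves
\[
w_s=a(y)w_{xx}+O(|w|+|w_x|+w_x^2)-\ve\big(y^\beta(w_{xxx}+z_{xxx})\big)_x
\]
as long as $\|w_x\|_{L^2}$ is small. We multiply by $-w_{xx}$ and use $\|w_x^2\|_{L^2}\le C\|w_x\|_{L^2}\|w_{xx}\|_{L^2}$ to get
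\[
\frac{\mathrm d}{\mathrm ds}\|w_x\|_{L^2}^2+c\|w_{xx}\|_{L^2}^2\le C\|w_x\|_{L^2}^2+C\ve .
\]
Gronwall's lemma and Lemma~\ref{lem:wp}(2) give the first claim. For the second, we let $y_0$ evolve for a short time to make it smooth, and take $a(z)=z^\beta$, i.e., $u=-1/\ve$.
\end{proof}

\section{Solutions near the flat film}\label{sec:local}

In sections~\ref{sec:local}--\ref{sec:reach} we write $y=1+v$ and identify $y$ with $v$. Unless stated otherwise, $\cR=\cR(y_0;\cO)$, where $\cO$ is any open subset of $\cM$ which contains $y_0$ and the flat film.

\subsection{Weighted estimates}

Let $e_k=2\cos kx$, and let $X$ be the space of all $v=\sum_{k\ge1}v_ke_k$ with
\[
\|v\|:=\sum_{k\ge1}k^4|v_k|<\infty .
\]
This norm lies between those of $H^4$ and $H^5$. We put $v_{-k}=v_k$ and $v_0=0$. Complex coefficients are allowed whenever we speak of holomorphic maps; all such maps below are real for real arguments. Let $P_n$ be the projection onto the modes $1,\dots,n$, let $Q_n=\mathrm{id}-P_n$, and let $X_p$ be the subspace of $2\pi/p$-periodic functions.

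For constant $u$, equation \eqref{eq:tf} reads $\dot v=Lv+N(v)$, where
\begin{equation}\label{eq:N}
Le_k=\mu_ke_k,\quad \mu_k=k^2(u-k^2),\qquad
N_k(v)=k\sum_{i+j=k}\big[(1+v)^\beta-1\big]_i\;j(u-j^2)v_j .
\end{equation}
Here $i,j\in\mathbb Z$, and $[\,\cdot\,]_i$ is the $i$th Fourier coefficient. For $k=i+j$ and $|i|\ne|j|$, the coefficient of $v_iv_j$ in $N_k$ is
\begin{equation}\label{eq:B}
B_{i,j}=\beta k^2(u-i^2+ij-j^2),\qquad\text{and}\qquad
\mu_i+\mu_j-\mu_k=-2ij\,(u-2i^2-3ij-2j^2).
\end{equation}
We denote the quotient of these two numbers by
\begin{equation}\label{eq:M}
M_{i,j}(u):=\frac{B_{i,j}}{\mu_i+\mu_j-\mu_{i+j}} .
\end{equation}

A \emph{weight} on a closed interval $I$ is a family $\omega_k(t)=\bar\omega_ke^{\sigma_kt}$, $k\ge1$, with $\bar\omega_k>0$ and a bounded sequence $(\sigma_k)$. We set
\[
\|v\|_\omega=\sum_{k\ge1}k^4\sup_{I}\frac{|v_k|}{\omega_k},\qquad
|f|_\omega=\sum_{k\ge1}\sup_I\frac{|f_k|}{\omega_k},
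\]
and write $\|\cdot\|_\sigma$, $|\cdot|_\sigma$ if $\omega_k=e^{\sigma t}$ for all $k\ge1$. The weight is \emph{admissible} if $\omega_i\omega_j\le\omega_{i+j}$ on $I$ for all $i,j\in\mathbb Z$, where $\omega_{-k}=\omega_k$ and $\omega_0=1$. This implies $\omega_k\le1$. The weight $e^{\sigma t}$ is admissible if $\sigma t\le0$ on $I$.

We expand the power in \eqref{eq:N} and apply Young's inequality for convolutions to each term. For admissible $\omega$, this shows that $N$ is holomorphic on $\{\|v\|_\omega<\frac14\}$, with
\begin{equation}\label{eq:N1}
|N(v)|_\omega\le C\|v\|_\omega^2 .
\end{equation}
The bound remains true if every monomial is replaced by its modulus. In the same way, for $\|v\|_0<\frac14$ and all $\sigma,\sigma'\in\R$,
\begin{equation}\label{eq:N2}
\begin{aligned}
|DN(v)w|_{\sigma+\sigma'}&\le C\|v\|_\sigma\|w\|_{\sigma'},\\
|DN(v)w-D^2N(0)[v,w]|_{\sigma+\sigma'}&\le C\|v\|_0\|v\|_\sigma\|w\|_{\sigma'} .
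\end{aligned}
\end{equation}
The constants only depend on $u$ and $\beta$.

\begin{lemma}\label{lem:bvp}
Let $\omega$ be a weight with $\sigma_k\ne\mu_k$ for all $k$. Prescribe $v_k$ at the right end point of $I$ if $\mu_k>\sigma_k$, and at the left end point otherwise; nothing is prescribed at an infinite end point. Let $\mathsf d$ be the sum of the prescribed values of $k^4|v_k|/\omega_k$.
\begin{enumerate}
\item If $\mathsf d+|f|_\omega<\infty$, then $\dot v=Lv+f$ has exactly one solution with these data and $\|v\|_\omega<\infty$. It satisfies $\|v\|_\omega\le\mathsf d+C|f|_\omega$.
\item If $\omega$ is admissible and $\mathsf d$ is small, then $\dot v=Lv+N(v)$ has exactly one solution with these data and small $\|v\|_\omega$. It is holomorphic in the data, and $\|v\|_\omega\le2\mathsf d$.
\end{enumerate}
The constant and the required smallness do not depend on $I$ or $(\bar\omega_k)$.
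\end{lemma}

\begin{proof}
Part (1) follows by variation of constants in each mode, since $|\mu_k-\sigma_k|\ge ck^4$. Part (2) follows from (1), \eqref{eq:N1}, Cauchy's estimate, and the contraction principle.
\end{proof}

Real solutions of this kind are continuous in $X$, so they coincide with those of Lemma~\ref{lem:wp}.

\subsection{Invariant manifolds}

Let $n\ge0$ and $n^2<u<(n+1)^2$, so that $\mu_k>0$ for $k\le n$ and $\mu_k<0$ for $k>n$. We apply Lemma~\ref{lem:bvp} with the weight $1$.

On $(-\infty,0]$, the solution with $P_nv(0)=\xi$ defines the local \emph{unstable manifold} $W(u)$, which consists of the points $v(0)=\xi+h(\xi)$. On $[0,\infty)$, the solution $v^\eta$ with $Q_nv^\eta(0)=\eta$ defines the local \emph{stable manifold}, which consists of the points $\phi(\eta)+\eta$ with
\begin{equation}\label{eq:phi}
\phi_k(\eta)=-\int_0^\infty e^{-\mu_kt}N_k(v^\eta(t))\dd t,\qquad k\le n .
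\end{equation}
By uniqueness, the same solutions are obtained with stronger admissible weights. Hence they decay exponentially, and for every time-independent admissible weight the map $h$ is holomorphic on a ball of fixed radius, with
\begin{equation}\label{eq:h}
\|h(\xi)\|_\omega\le C\|\xi\|_\omega^2
\end{equation}
uniformly in $\omega$. Uniqueness also shows that $h$ and $\phi$ map $X_p$ into $X_p$.

Consider two solutions on $[t_0,t_1]$ whose norms $\|\cdot\|_0$ are at most a small number $\delta$. Their difference $d$ satisfies
\begin{align}
\|d(t)\|&\le Ce^{-c(t-t_0)}\|Q_nd(t_0)\|,\quad \|P_nd(t_0)\|\le C\delta\|Q_nd(t_0)\| &&\text{if }P_nd(t_1)=0,\label{eq:d1}\\
\|d(t)\|&\le Ce^{-c(t_1-t)}\|P_nd(t_1)\| &&\text{if }Q_nd(t_0)=0.\label{eq:d2}
\end{align}
Indeed, $\dot d=Ld+f$ with $|f|_{\pm c}\le C\delta\|d\|_{\pm c}$ by \eqref{eq:N2}, and Lemma~\ref{lem:bvp}(1) applies both to $d$ and to $P_nd$.

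We write $W\sqsubset\cR$ if $\cR$ contains all points of $W$ in some neighborhood of $0\in X$.

\begin{lemma}\label{lem:fibre}
Let $n\ge1$, $n^2<u<(n+1)^2$, and $\theta>0$. There is $\delta>0$ with the following property. For every solution $w$ on $(-\infty,0]$ with $\|w\|_0\le\delta$ and every $\tau>0$, there is a continuous map $\psi_\tau:\{\eta\in Q_nX:\|\eta\|\le\delta\}\to P_nX$ with
\begin{equation}\label{eq:psi}
\|\psi_\tau(\eta)-P_nw(-\tau)\|\le\theta\|\eta-Q_nw(-\tau)\| ,
\end{equation}
and $w(0)\in\cR$ if the graph of $\psi_\tau$ meets $\cR$ for all large $\tau$.

Moreover, if $W(u')\sqsubset\cR$ for one $u'\in(n^2,(n+1)^2)$, then $W(u)\sqsubset\cR$.
\end{lemma}

\begin{proof}
Let $v$ be the solution on $[-\tau,0]$ with $Q_nv(-\tau)=\eta$ and $P_nv(0)=P_nw(0)$, and put $\psi_\tau(\eta)=P_nv(-\tau)$. For small $\delta$ it stays in $\cO$, and \eqref{eq:d1} gives \eqref{eq:psi} as well as $\|v(0)-w(0)\|\le Ce^{-c\tau}$. The first claim follows because $\cR$ is invariant and closed.

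Let $W(u')$ be the graph of $h'$. By \eqref{eq:h} and \eqref{eq:psi}, the map $\psi_\tau\circ h'$ sends a fixed small ball of $P_nX$ into itself when $\tau$ is large. By Brouwer's theorem the graph of $\psi_\tau$ meets $W(u')\cap\cR$.
\end{proof}

From now on we put
\[
\kappa_n:=n^2+\tfrac12,\qquad W_n:=W(\kappa_n).
\]

\begin{lemma}\label{lem:asym}
Let $n\ge1$. There are holomorphic functions $\ell^s(\eta)=\eta_n+O(\|\eta\|^2)$ and $\ell^u(\xi)=\xi_n+O(\|\xi\|^2)$, defined near $0$ in $Q_{n-1}X$ and $P_nX$, such that:
\begin{enumerate}
\item for $u=\kappa_{n-1}$ and $t\ge0$, we have $\|e^{-\mu_nt}v^\eta(t)-\ell^s(\eta)e_n\|\le Ce^{-ct}$;
\item for $u=\kappa_n$ and $t\le0$, the solution through $\xi+h(\xi)$ satisfies $\|e^{-\mu_nt}v(t)-\ell^u(\xi)e_n\|\le Ce^{ct}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (1), $\mu_n$ is the largest negative eigenvalue. In case (2), $\mu_n=n^2/2$ is the smallest positive one, because $\mu_k$ is strictly concave in $k^2$ and $\mu_1=n^2-\frac12$. In both cases it is simple. Lemma~\ref{lem:bvp}(2) applies with $\sigma=\frac34\mu_n$, so $|N(v)|_{3\mu_n/2}$ is bounded by $C$ times the square of the norm of the data. We define $\ell^s$ and $\ell^u$ as $v_n(0)+\int_0^{\pm\infty}e^{-\mu_nt}N_n(v)\dd t$. The other modes are estimated by Lemma~\ref{lem:bvp}(1) with $\sigma=\mu_n\mp c$.
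\end{proof}

Let $W_n^\pm$ be the part of $W_n$ where $\pm\ell^u>0$. The union of the two parts is dense in $W_n$ near $0$.

\subsection{Crossings}

Let $n\ge1$ and $u=\kappa_{n-1}$. The stable manifold is the zero set of
\[
\Phi(v):=P_{n-1}v-\phi(Q_{n-1}v),
\]
and $\Phi$ vanishes on $X_n$. We fix $\rho=\rho(n,\cO)>0$ so small that all results above apply to data of norm at most $2\rho$, and that the corresponding real solutions stay in $\cO$.

\begin{defn}
A \emph{crossing of order $n$} is a $C^1$ map $\Gamma$ from a neighborhood of $0\in\R^{n-1}$ to $X$, with values in $\cR$, such that
\[
\|\Gamma(0)\|<\rho,\quad \Phi(\Gamma(0))=0,\quad D(\Phi\circ\Gamma)(0)\text{ is invertible},\quad \ell_0:=\ell^s(Q_{n-1}\Gamma(0))\ne0 .
\]
Its \emph{sign} is the sign of $\ell_0$.
\end{defn}

A crossing of order $1$ is just a small element of $\cR$ on which $\ell^s$ does not vanish.

\begin{lemma}\label{lem:cross}
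If there is a crossing of order $n$ and sign $\pm$, then $W_{n-1}\sqsubset\cR$ and $W_n^\pm\sqsubset\cR$.
\end{lemma}

\begin{proof}
We assume $\ell_0>0$; the other case is the same. We may parametrize $\Gamma$ by $s\in P_{n-1}X$ so that $\Phi(\Gamma(s))=s$.

{\em Step 1:} For $u=\kappa_{n-1}$ and $\|\xi\|\le\rho$, let $v$ be the solution on $[0,T]$ with $Q_{n-1}v(0)=\eta$ and $P_{n-1}v(T)=\xi$. By \eqref{eq:d2}, applied to $v-v^\eta$,
\[
\chi(\xi,\eta,T):=\Phi(v(0))=P_{n-1}\big(v(0)-v^\eta(0)\big)=O(e^{-cT}).
\]
By Cauchy's estimate, $D_\eta\chi=O(e^{-cT})$ for $\|\eta\|\le\rho$. The map $\chi$ is also continuous in $T$, since the restriction of $v$ to $[0,T']$ solves the same problem with a datum $\xi+O(T-T')$. Thus, for large $T$, the equation $s=\chi(\xi,Q_{n-1}\Gamma(s),T)$ has a unique small solution $s=O(e^{-cT})$, which is continuous in $(\xi,T)$. For $\eta=Q_{n-1}\Gamma(s)$ we then have $v(0)=\Gamma(s)$. Hence
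\[
Z(\xi,T):=v(T)\in\cR ,
\]
and $Z$ is continuous. By \eqref{eq:d1}, $Z(\xi,T)\to\xi+h(\xi)$ as $T\to\infty$, so $W_{n-1}\sqsubset\cR$.

{\em Step 2:} We use $b=\ell_0e^{\mu_nT}$ as a parameter in place of $T$. Lemma~\ref{lem:asym}(1) gives $v^\eta(T)=be_n+o(b)$ as $b\to0$, uniformly in $\xi$. By \eqref{eq:d2}, there is $C_*\ge1$ such that
\[
Z=\xi+be_n+Z',\qquad P_{n-1}Z'=0,\qquad \|Z'\|\le C_*\|\xi\|+o(b).
\]

{\em Step 3:} We apply Lemma~\ref{lem:fibre} with $u=\kappa_n$ and $\theta=1/(2C_*)$ to a small solution $w$ with $w(0)\in W_n^+$. By Lemma~\ref{lem:asym}(2), $w(-\tau)=\ve e_n+o(\ve)$, where $\ve=\ve(\tau)\searrow0$. On the set
\[
\|\xi\|\le\frac{\ve}{8C_*},\qquad |b-\ve|\le\frac\ve2,
\]
we have $\|Z'\|\le\ve/8+o(\ve)$, and $R:=\psi_\tau(Q_nZ)-\ve e_n$ satisfies $\|R\|\le\ve/(16C_*)+o(\ve)$. For large $\tau$, the map $(\xi,b)\mapsto(P_{n-1}R,\ \ve+R_n-Z_n')$ therefore sends this set into itself, and has a fixed point. There $P_nZ=\psi_\tau(Q_nZ)$. Lemma~\ref{lem:fibre} yields $w(0)\in\cR$.
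\end{proof}

\section{Construction of crossings by two resonances}\label{sec:res}

Throughout this section $n\ge2$ is fixed, and constants may depend on $n$ and $\beta$.

\subsection{The first resonance}

Let $u=n^2+n+1$. The numbers
\[
\nu_k:=\mu_k-k\mu_1=k(k-1)(u-k^2-k-1)
\]
satisfy $\nu_1=\nu_n=0$, and $\nu_k\ge2$ for $1<k<n$. Let $H_k(v_1,\dots,v_{k-1})$ be the sum of those monomials in \eqref{eq:N} in which all indices are positive. It is a polynomial without constant or linear terms, and $H_k(\alpha v_1,\alpha^2v_2,\dots)=\alpha^kH_k(v)$. We define $c_1^*=1$, then $c_k^*$ by $\nu_kc_k^*+H_k(c^*)=0$ for $1<k<n$, and finally
\[
r:=H_n(c^*).
\]

\begin{lemma}\label{lem:r}
For every $\beta>0$ and $n\ge2$ we have $r\neq0$.
\end{lemma}

\begin{proof}
Suppose that $r=0$. Let $V(\zeta)=\sum_{k<n}c_k^*\zeta^k$ and $D=\zeta\partial_\zeta$. By \eqref{eq:N}, the defining relations say that
\[
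\mu_1DV=D\big[(1+V)^\beta(uD-D^3)V\big]\quad\text{modulo }\zeta^{n+1}.
\]
We cancel $D$, divide by $(1+V)^\beta$, and put $U(\zeta)=-V(-\zeta)=\zeta+U_2\zeta^2+\cdots$. This gives
\[
(uD-D^3-\mu_1)U=\mu_1U\big[(1-U)^{-\beta}-1\big]\quad\text{modulo }\zeta^{n+1}.
\]
The coefficient of $\zeta^k$ on the left is $\nu_kU_k/k$. All Taylor coefficients of $(1-U)^{-\beta}$ as a function of $U$ are positive. Hence, for $k\ge2$, the coefficient on the right is positive as soon as $U_1,\dots,U_{k-1}>0$. By induction $U_k>0$ for $k<n$, and the case $k=n$ contradicts $\nu_n=0$.
\end{proof}

\begin{lemma}\label{lem:res1}
There is $\varrho>0$ such that for all small $a>0$ and all $0<\ve\le a$ there are holomorphic maps $G^0,G^1$ from $\{s\in\mathbb C^{n-1}:|s_k|<\varrho\}$ to $X$ with
\[
G^0(s)\in X_n,\qquad G^0(s)=a\,rs_1^ne_n+O(a^2),\qquad G^1(s)=\sum_{k<n}s_ke_k+O(a),
\]
and with the following property. For real $s$, the state $G^0(s)+\ve G^1(s)$ is the end point of a trajectory of size $O(a)$ in $X$. This trajectory starts at a point $\xi+h(\xi)\in W_{n-1}$, where $\xi_1$ is a positive multiple of $s_1+O(a)$. All estimates are uniform in $s$ and $\ve$.
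\end{lemma}

\begin{proof}
We use the control $u=n^2+n+1$ on $[-\tau,0]$, where $\tau=a\ve^{-n}$. Let $W_{n-1}$ be the graph of $h$.

{\em Step 1:} For $j\ge0$ and $0<l<n$, let $\bar\omega_{jn}=a^j$ and $\bar\omega_{jn+l}=\ve a^j$. This weight is admissible. For sums of positive indices, this follows from $\ve\le a\le1$. For differences, it suffices to note that $n\nmid i-j$ implies $n\nmid i$ or $n\nmid j$. Since $\min(|k|,n+1)$ is subadditive, the weight
\[
\omega_k(t)=\bar\omega_k\,e^{\sigma\min(k,n+1)t},\qquad \sigma=\tfrac{n+1}{n+2}\mu_1,
\]
is admissible too. We have $\mu_k\ge k\mu_1>k\sigma$ for $k\le n$, and $\mu_k<0$ for $k>n$. For $s\in\mathbb C^n$ with $|s_k|<2\varrho$, we solve the equation with the conditions
\[
v_k(0)=\bar\omega_ks_k\quad(k\le n),\qquad Q_nv(-\tau)=Q_nh(P_{n-1}v(-\tau)).
\]
The second datum is quadratically small by \eqref{eq:h}, applied with the weight $\omega(-\tau)$. So the contraction argument of Lemma~\ref{lem:bvp} works for a small $\varrho$ which is independent of $a$ and $\ve$. It gives a solution which is holomorphic in $s$ and has uniformly small norm $\|v\|_\omega$. We also require $|r|\varrho^n\le\varrho/2$.

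{\em Step 2:} Let $k\le n$. Each monomial of $N_k-H_k$ has a negative index, and its positive indices add up to at least $k+1$. The product of the time factors of its weights is therefore at most $e^{(k+2)\sigma t}\le e^{(k+1)\mu_1t}$. The product of its factors $\bar\omega_i$ is at most $a\bar\omega_k$, because there are at least two of them, and for $k<n$ one index is not a multiple of $n$. Thus $c_k=e^{-k\mu_1t}v_k$ satisfies
\[
\dot c_k=\nu_kc_k+H_k(c)+O(a\bar\omega_ke^{t}),\qquad k\le n .
\]
With $\alpha:=c_1(-\tau)$, the first equation gives $c_1=\alpha+O(a\ve e^t)$ and $\alpha=\ve(s_1+O(a))$. We claim that
\begin{equation}\label{eq:ck}
c_k=\alpha^kc_k^*+O(\ve e^t),\qquad k<n .
\end{equation}
If this is known for the indices below some $k\in(1,n)$, then $d=c_k-\alpha^kc_k^*$ solves $\dot d=\nu_kd+O(\ve e^t)$ with $d(0)=O(\ve)$. Since $\nu_k\ge2$, integration backward in time proves \eqref{eq:ck}. It follows that $\dot c_n=r\alpha^n+O(a^2e^t)$, and by the choice of $\tau$,
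\[
c_n(-\tau)=a\big(s_n-rs_1^n+O(a)\big).
\]

{\em Step 3:} Let $\xi=P_{n-1}v(-\tau)$. The point $v(-\tau)$ lies on the graph of $h$ if $v_n(-\tau)=h_n(\xi)$. By \eqref{eq:ck}, $|\xi_k|\le C\ve e^{-k\mu_1\tau}$. Hence \eqref{eq:h} with the weight $e^{-k\mu_1\tau}$ gives $h_n(\xi)=O(\ve^2e^{-n\mu_1\tau})$. The remaining condition thus reads
\[
s_n-rs_1^n+O(a)=0 ,
\]
with a holomorphic error term. Let $|s_k|<\varrho$ for $k<n$, and let $a$ be small. By Rouch\'e's theorem there is exactly one root with $|s_n|<\varrho$, and it is simple. It is holomorphic in $s_1,\dots,s_{n-1}$, and real if these are real. For this root, let $G^0$ be the component of $v(0)$ in $X_n$, and let $\ve G^1=v(0)-G^0$. The estimates follow from the bound on $\|v\|_\omega$, and $\xi_1=\alpha e^{-\mu_1\tau}$.
\end{proof}

\subsection{The second resonance}

In the states of Lemma~\ref{lem:res1}, the mode $n$ is large compared with the lower modes. However, it is produced by the first mode, so we cannot reach the stable manifold by setting $s_1=0$. We now cancel the first mode while keeping the mode $n$.

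\begin{lemma}\label{lem:res2}
If $W_{n-1}\sqsubset\cR$, then there is a crossing of order $n$. For $n=2$ it suffices that $W_1^+\sqsubset\cR$ or $W_1^-\sqsubset\cR$.
\end{lemma}

\begin{proof}
We use the control $u=2n^2+3n+2$. Since $\mu_k-\mu_j=(k^2-j^2)(u-k^2-j^2)$,
\begin{equation}\label{eq:order}
0<\mu_1<\dots<\mu_n<\mu_{n+1}=\mu_n+\mu_1,\qquad \mu_k<\mu_n\quad(k\ge n+2).
\end{equation}
Let $\theta>0$ be a constant which is fixed in Step~5. For small $A>0$ we put
\[
T=\theta A^{-2},\qquad a=Ae^{-\mu_nT}.
\]
Given $z\in\mathbb C^{n-1}$ with $|z_k|<\varrho$, let $s_k=e^{(\mu_1-\mu_k)T}z_k$ and $p=rz_1^n$. We study the solution $v$ on $[-T,0]$ with $v(-T)=G^0(s)+\ve G^1(s)$. All estimates below are uniform in $z$.

{\em Step 1:} We first consider the solution $Y$ in $X_n$ with $Y(-T)=G^0(s)$. We write $Y=Ape^{\mu_nt}e_n+Y'$, so that $Y'(-T)=O(A^2e^{-2\mu_nT})$ and $\dot Y'=LY'+N(Y)$. All eigenvalues are smaller than $2\mu_n$, and $|N(Y)|_{2\mu_n}\le C\|Y\|_{\mu_n}^2$. Lemma~\ref{lem:bvp}(1) and the contraction principle give
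\begin{equation}\label{eq:Y}
\|Y-Ape^{\mu_nt}e_n\|_{2\mu_n}\le CA^2 .
\end{equation}

{\em Step 2:} Next we solve $\dot w=Lw+DN(Y)w$ with $w(-T)=e^{-\mu_1T}G^1(s)$. We write $w=w^0+w^1+w^2$, where $w^0=\sum_{k<n}z_ke^{\mu_kt}e_k$ and
\begin{align*}
\dot w^1&=Lw^1+DN(Y)w^0, & w^1(-T)&=w(-T)-w^0(-T)=O(Ae^{-\mu_{n+1}T}),\\
\dot w^2&=Lw^2+DN(Y)(w^1+w^2), & w^2(-T)&=0 .
\end{align*}
By \eqref{eq:order} we have $\|w^0\|_{\mu_1}\le C$, so \eqref{eq:N2} gives $|DN(Y)w^0|_{\mu_{n+1}}\le CA$. Therefore the modes $k\ne n+1$ of $w^1$ contribute at most $CA$ to $\|w^1\|_{\mu_{n+1}}$. The mode $n+1$ is resonant. By \eqref{eq:Y}, its forcing is $Ae^{\mu_{n+1}t}(B_{n,1}pz_1+O(A))$, so
\[
w^1_{n+1}(t)=Ae^{\mu_{n+1}t}\big[(t+T)(B_{n,1}pz_1+O(A))+O(1)\big].
\]
With $b:=\theta B_{n,1}pz_1$, and since $|t|e^t\le1$ for $t\le0$, we arrive at
\begin{equation}\label{eq:w1}
\|w^1-A^{-1}b\,e^{\mu_{n+1}t}e_{n+1}\|_{\mu_{n+1}-1}\le C,\qquad P_{n-1}w^1(0)=O(A).
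\end{equation}

{\em Step 3:} The number $\gamma=\mu_n+\mu_{n+1}-1$ exceeds all eigenvalues. We have $|DN(Y)w^1|_\gamma\le C$ and $|DN(Y)w^2|_\gamma\le CA\|w^2\|_\gamma$. Hence $w^2$ exists for small $A$, and $\|w^2\|_\gamma\le C$. By \eqref{eq:N2}, \eqref{eq:Y} and \eqref{eq:w1}, its forcing equals
\[
pb\,e^{(\mu_n+\mu_{n+1})t}D^2N(0)[e_n,e_{n+1}]
\]
up to an error $O(A)$ in $|\cdot|_\gamma$. This term only contains the modes $1$ and $2n+1$. Identifying $z$ with $\sum z_ke_k$, and recalling \eqref{eq:M}, we obtain
\[
P_{n-1}w(0)=z+pb\,M_{n+1,-n}(u)e_1+O(A),\qquad Q_{n-1}w(0)=A^{-1}b\,e_{n+1}+O(1).
\]

{\em Step 4:} Formula \eqref{eq:phi}, for the control $\kappa_{n-1}$, yields
\[
D\phi(0)=0,\qquad D^2\phi(0)[e_n,e_{n+1}]=M_{n+1,-n}(\kappa_{n-1})e_1 .
\]
Since $Y(0)=Ape_n+O(A^2)$, it follows that
\[
D\Phi(Y(0))w(0)=z-\theta c_*r^2z_1^{2n+1}e_1+O(A),\qquad
c_*:=B_{n,1}\big[M_{n+1,-n}(\kappa_{n-1})-M_{n+1,-n}(u)\big].
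\]
By \eqref{eq:B}, $B_{n,1}=\beta(n+1)^2(n^2+4n+1)$ and
\[
M_{n+1,-n}(u')=\frac{\beta\,(u'-3n^2-3n-1)}{2n(n+1)(u'-n^2-n-2)} .
\]
This is positive at $u'=\kappa_{n-1}$ and negative at $u'=2n^2+3n+2$. Therefore $c_*>0$.

{\em Step 5:} By Lemma~\ref{lem:r}, we can fix $\theta>0$ by $\theta c_*r^2(\varrho/2)^{2n}=1$. The map
\[
F(z)=z-\theta c_*r^2z_1^{2n+1}e_1
\]
then vanishes at $\pm\frac\varrho2e_1$, with derivative $\operatorname{diag}(-2n,1,\dots,1)$.

For fixed $A$, the norms $\|\cdot\|_\gamma$ and $\|\cdot\|_0$ on $[-T,0]$ are equivalent, and the linearized equation is solvable as in Step~3. By the contraction principle, $v$ exists for small $\ve$, is holomorphic in $z$, and $\|v-Y-\ve e^{\mu_1T}w\|_0\le C(A)\ve^2$. Since $\Phi(Y(0))=0$, we can choose $\ve=\ve(A)$ so small that
\[
\ve^{-1}e^{-\mu_1T}\Phi(v(0))=F(z)+O(A),\qquad \|v-Y\|_0\le A^2 .
\]
By Cauchy's estimate, the first relation also holds locally in $C^1$. Hence, for small $A$, the map $z\mapsto\Phi(v(0))$ has a real non-degenerate zero near each of $\pm\frac\varrho2e_1$. There $\ell^s(Q_{n-1}v(0))=Arz_1^n+O(A^2)\ne0$.

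For real $z$, the state $v(0)$ is reached from $W_{n-1}$ by a trajectory of size $O(A)$. So it belongs to $\cR$ if $A$ is small, and each of the two zeros gives a crossing. For $n=2$ and $z$ near one of the zeros, the trajectory starts in $W_1^+$ or $W_1^-$ according to the sign of $z_1$. This proves the last claim.
\end{proof}

\section{Reachability of the unstable manifolds}\label{sec:reach}

The next lemma starts the induction. It is the only step in the proof of Theorem~\ref{thm:manifolds} which uses the lack of symmetry.

\begin{lemma}\label{lem:entry}
If $y_0\in\cM$ is non-symmetric, then $\cR(y_0;\cM)$ contains a crossing of order $1$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:wp} and \ref{lem:level}, some trajectories from $y_0$ end at arbitrarily small elements of $X$. We consider all solutions $v$ on $[0,\infty)$ which have a constant control $u\in\{0,\frac12\}$ and start at such an end point in a fixed small ball. They are non-symmetric by Lemma~\ref{lem:bu}, and $\|v\|_{-1/4}\le2\|v(0)\|$ by Lemma~\ref{lem:bvp}. The eigenvalues are negative, with $\mu_k-\mu_{k+1}>1$.

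{\em Step 1:} For $p\ge2$, let $v^\perp$ consist of the modes of $v$ which are not multiples of $p$. Since $N$ preserves $X_p$,
\begin{equation}\label{eq:perp}
N(v)^\perp=\Big(\int_0^1DN(v-\vartheta v^\perp)v^\perp\dd\vartheta\Big)^\perp .
\end{equation}
By \eqref{eq:N2}, both $w=v$ and $w=v^\perp$ solve an equation $\dot w=Lw+f$ with $|f|_{\sigma-1/4}\le C\|w\|_\sigma$ for all $\sigma$. The infimum $\sigma_*$ of all $\sigma$ with $\|w\|_\sigma<\infty$ is finite by Lemma~\ref{lem:bu}. We apply Lemma~\ref{lem:bvp}(1) with $\sigma$ slightly below $\sigma_*$. It shows that $w$ is the sum of a function with finite norm $\|\cdot\|_\sigma$ and of finitely many terms $c_ke^{\mu_kt}e_k$ with $\mu_k\ge\sigma_*$. By the definition of $\sigma_*$, exactly one $c_k$ is non-zero, and $\mu_k=\sigma_*$. We call this $k$ the \emph{leading mode} of $w$.

If some $v$ has leading mode $1$, then $v(t)$ is a crossing of order $1$ for large $t$. Suppose that this never happens. To each $v$ we assign its leading mode $p\ge2$ and the leading mode $q$ of the corresponding $v^\perp$. Then $q>p$ and $p\nmid q$. We choose $v$ such that $(p,q)$ is lexicographically minimal.

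{\em Step 2:} As $t_0\to\infty$, the state $v^0=v(t_0)$ satisfies
\[
v^0=a(e_p+o(1)),\qquad (v^0)^\perp=b(e_q+o(1)),
\]
with non-zero numbers $a\to0$ and $b=o(a)$. Let $\hat v$ be the solution from $v^0$ for either of the two controls $u\in\{0,\frac12\}$, and let $\sigma=\mu_p+\frac14$, $\sigma'=\mu_q+\frac14$ for this control. By minimality, $\|\hat v\|_\sigma<\infty$. Lemma~\ref{lem:bvp}(1) and \eqref{eq:N2} then give
\[
\|\hat v-ae^{\mu_pt}e_p\|_\sigma=o(a),\qquad |N(\hat v)|_{2\sigma}=O(a^2).
\]
Since $2\sigma<\mu_p$, the limit of $e^{-\mu_pt}\hat v_p(t)$ is $a(1+o(1))$, so the leading mode of $\hat v$ is again $p$. Using minimality once more, $\|\hat v^\perp\|_{\sigma'}<\infty$. The same argument with \eqref{eq:perp} gives $\|\hat v^\perp-be^{\mu_qt}e_q\|_{\sigma'}=o(b)$.

{\em Step 3:} The mode $k=q-p$ belongs to $\hat v^\perp$, and $\mu_k>\sigma'$. Hence, by \eqref{eq:perp} and \eqref{eq:N2},
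\[
v^0_k=-\int_0^\infty e^{-\mu_kt}N_k(\hat v)\dd t=ab\,\big(M_{q,-p}(u)+o(1)\big).
\]
The left-hand side does not depend on $u$, so $M_{q,-p}(0)=M_{q,-p}(\frac12)$. By \eqref{eq:B}, the linear fractional function $M_{i,j}$ is injective unless $i^2+4ij+j^2=0$. This equation has no solution in non-zero integers, and we have a contradiction.
\end{proof}

We cannot prescribe the sign of the crossing in Lemma~\ref{lem:res2} when $n$ is even. The other sign is obtained by rescaling the case $n=1$ of the next lemma.

\begin{lemma}\label{lem:flip}
If there is a crossing of order $n\ge1$, then $W_n\sqsubset\cR$.
\end{lemma}

\begin{proof}
{\em Step 1:} Let $n=1$. By Lemma~\ref{lem:cross}, $W_1^+\sqsubset\cR$ or $W_1^-\sqsubset\cR$. Lemma~\ref{lem:res2} gives a crossing of order $2$, and Lemma~\ref{lem:cross} gives $W_1\sqsubset\cR$. This holds for every choice of $\cO$ and $y_0$.

{\em Step 2:} Let $n\ge2$. We assume that the crossing is positive, so $W_n^+\sqsubset\cR$; the other case is the same. By Lemma~\ref{lem:cross} it suffices to find a negative crossing. Put $S=S_{\kappa_{n-1}}(1)$. We choose an $H^2$-ball $\mathcal B\subset\cO$ about the flat film such that these solutions from $\mathcal B$ stay in $\cO$ and $S(\mathcal B)\subset\{\|v\|<\rho\}$.

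Let $W_n$ be the graph of $h$. For small $\ve>0$ and $s\in P_{n-1}X$ near $0$, put
\[
\Gamma_0(s)=s+\ve e_n+h(s+\ve e_n)\in W_n^+\cap\cR .
\]
As $\ve\to0$, the matrix $D(\Phi\circ S\circ\Gamma_0)(0)$ tends to $\operatorname{diag}(e^{\mu_k})_{k<n}$, so it is invertible for small $\ve$.

The point $\Gamma_0(0)$ lies in $X_n$. It is the image under \eqref{eq:scale} of a point $\hat v=\ve e_1+O(\ve^2)$. Let $\hat{\mathcal B}$ be an $H^2$-ball which \eqref{eq:scale} maps into $\mathcal B$. For small $\ve$, the point $\hat v$ is a crossing of order $1$ for $\cR(\hat v;\hat{\mathcal B})$. By Step~1, this set contains points $-\ve'e_1+O(\ve'^2)$ for all small $\ve'>0$. After rescaling, we find controls $u_1,\dots,u_J$ and durations $t_1,\dots,t_J>0$ such that the trajectory from $\Gamma_0(0)$ stays in $\mathcal B\cap X_n$, and such that
\[
\Gamma:=S\circ S_{u_J}(t_J)\circ\dots\circ S_{u_1}(t_1)\circ\Gamma_0
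\]
satisfies $\ell^s(\Gamma(0))<0$. Moreover $\Phi(\Gamma(0))=0$, because $\Gamma(0)\in X_n$. These properties persist under small changes of the durations.

{\em Step 3:} It remains to achieve that $\Delta(t_1,\dots,t_J):=\det D(\Phi\circ\Gamma)(0)$ is not zero. We know that $\Delta(0,\dots,0)\ne0$. Suppose that $t_1',\dots,t_{j-1}'$ are close to $t_1,\dots,t_{j-1}$, and that
\[
t\mapsto\Delta(t_1',\dots,t_{j-1}',t,0,\dots,0)
\]
does not vanish at $t=0$. By Lemma~\ref{lem:wp}, this function is continuous on $[0,t_j]$ and analytic on $(0,t_j]$. So it is non-zero at points $t_j'$ arbitrarily close to $t_j$. After $J$ steps we have a negative crossing.
\end{proof}

\begin{thm}\label{thm:manifolds}
Let $y_0\in\cM$ be non-symmetric, $n\ge1$, and $n^2<u<(n+1)^2$. Let $y:(-\infty,0]\to\cM$ be a solution with this constant control, such that $y(t)\to1$ in $H^2$ as $t\to-\infty$. Then $y(0)\in\cR(y_0;\cM)$.
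\end{thm}

\begin{proof}
By Lemmas~\ref{lem:entry} and \ref{lem:flip}, $W_1\sqsubset\cR$. By Lemmas~\ref{lem:res2} and \ref{lem:flip}, $W_{j-1}\sqsubset\cR$ implies $W_j\sqsubset\cR$ for $j\ge2$. Hence $W_n\sqsubset\cR$, and $W(u)\sqsubset\cR$ by Lemma~\ref{lem:fibre}.

By smoothing, $v=y-1$ tends to $0$ in $H^6$. Since $\|v\|_0\le C\sup_t\|v(t)\|_{H^6}$, uniqueness in Lemma~\ref{lem:bvp} shows that $v(t)\in W(u)\cap\cR$ for all very negative $t$. The claim follows by invariance.
\end{proof}

\section{Density of the unstable manifolds and controllability}\label{sec:dense}

In this section
\[
u=1/\ve,\qquad \ve=(n+\tfrac12)^{-2},\qquad \Lambda=1+\ve\partial_x^2 .
\]
A function $y(t)=Y(s_0-t/\ve)$ solves \eqref{eq:tf} if and only if
\[
\cE(Y):=Y_s-\big(Y^\beta(\Lambda Y)_x\big)_x=0 .
\]
Formally this is a perturbation of the porous medium equation, but its initial value problem in $s$ is ill-posed. We therefore solve it on the whole line. Let $\mathcal H\subset L^2(\R;L^2)$ and $\cW\subset L^2(\R;H^4)\cap H^1(\R;L^2)$ be the subspaces of functions which are even and have mean zero in $x$. Note that $\cW\subset C_0(\R;H^2)$.

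\begin{lemma}\label{lem:inverse}
Let $Z:\R\times\T\to\R$ be smooth and even in $x$, with $Z\ge c$, and let $Z-1$ and its derivatives up to order four be bounded by $Ce^{-c|s|}$. For large $n$, the operator $D\cE(Z):\cW\to\mathcal H$ is invertible, and its inverse has norm at most $C'\ve^{-3}$. The threshold for $n$ and the constant $C'$ only depend on $c$, $C$, and $\beta$.
\end{lemma}

\begin{proof}
Let $w\in\cW$ and $f=D\cE(Z)w$, i.e.,
\[
w_s-J_x=f,\qquad J=Z^\beta(\Lambda w)_x+\beta Z^{\beta-1}(\Lambda Z)_x\,w .
\]
In this proof, $\|\cdot\|$ is the norm of $L^2(\T)$.

{\em Step 1:} At frequencies near $\ve^{-1/2}$, the two terms of $J$ have the same size. We combine them by the substitution $w=q\varphi$, where $q=Z^{\beta/2}$. With $p=\Lambda\varphi$, Leibniz' rule gives
\[
J=q^3p_x+3q^2q_x(\varphi+\ve\varphi_{xx})+\ve(b_1\varphi_x+b_0\varphi)=(q^3p)_x+\ve(b_1\varphi_x+b_0\varphi),
\]
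where $b_0,b_1$ are bounded. We multiply the equation by $p/q$, and obtain for $E=(\Lambda\varphi,\varphi)$
\begin{equation}\label{eq:energy}
\tfrac12E'+\int_\T\big(q^2p_x^2+2qq_x\,pp_x-3q_x^2p^2\big)\dd x
=\Big(\frac{f-q_s\varphi}{q},p\Big)-\ve\Big(b_1\varphi_x+b_0\varphi,\Big(\frac pq\Big)_x\Big).
\end{equation}

{\em Step 2:} The symbol of $\Lambda$ is $\lambda_k=1-\ve k^2$. Since $|k-\ve^{-1/2}|\ge\frac12$, we have for $k\ge1$
\[
|\lambda_k|\ge\tfrac12\ve^{1/2},\qquad k|\lambda_k|\ge\tfrac14,\qquad |\lambda_k|\ge\tfrac18\ve^{3/2}k^2 .
\]
The functions $p$ and $\varphi$ have the same mean $\bar\varphi$, and $|\bar\varphi|\le C\|\varphi-\bar\varphi\|$ because $\int_\T q\varphi\dd x=0$. Hence
\begin{equation}\label{eq:coerc}
\|p\|+\|\varphi\|+\ve^{1/2}\|\varphi_x\|+\ve^{3/2}\|\varphi_{xxx}\|\le C\|p_x\| .
\end{equation}
The last term in \eqref{eq:energy} is thus at most $C\ve^{1/2}\|p_x\|^2$. The terms which contain $q_x$ or $q_s$ elsewhere are at most $Ce^{-c|s|}\|p\|\|p_x\|$. For small $\ve$, Young's inequality gives
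\[
E'+2c_1\|p_x\|^2\le\gamma(s)\|p\|^2+C\|f\|^2,\qquad \gamma(s)=Ce^{-c|s|},
\]
with some $c_1>0$.

{\em Step 3:} For small $\ve$ we have $\gamma\|p\|^2\le\gamma E+c_1\|p_x\|^2$. This can be checked for each mode. If $\lambda_k>0$, then $\lambda_k^2\le\lambda_k$. If $\lambda_k<0$, then $k^2>1/\ve$, and
\[
\gamma(\lambda_k^2-\lambda_k)\le C(1+2\ve^{-1/2})\lambda_k^2\le c_1k^2\lambda_k^2 .
\]
Therefore $E'+c_1\|p_x\|^2\le\gamma E+C\|f\|^2$. We multiply by $\exp(-\int_{-\infty}^s\gamma)$ and integrate over $\R$. The sign of $E$ does not matter here, since $E$ vanishes at $\pm\infty$. We get $\|p_x\|_{L^2(L^2)}\le C\|f\|_{\mathcal H}$, and by \eqref{eq:coerc},
\[
\|w\|_{L^2(H^3)}\le C\ve^{-3/2}\|f\|_{\mathcal H}.
\]

{\em Step 4:} We multiply the equation by $w_{xxxx}$ and integrate over $\R\times\T$. The time derivative drops out, so $\ve\|w_{xxxx}\|_{L^2(L^2)}\le C(\|f\|_{\mathcal H}+\|w\|_{L^2(H^3)})$. The equation then bounds $w_s$, and $\|w\|_\cW\le C\ve^{-3}\|f\|_{\mathcal H}$.

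This estimate holds uniformly if $Z$ is replaced by $1+\vartheta(Z-1)$, $0\le\vartheta\le1$. For $\vartheta=0$, the operator is the Fourier multiplier $i\tau+k^2\lambda_k$, $k\ge1$, which is invertible. The method of continuity completes the proof.
\end{proof}

\begin{thm}\label{thm:shadow}
Let $\tilde y\in\cM$ be smooth, let $z$ solve $z_s=(z^\beta z_x)_x$ with $z(0)=\tilde y$, and let $s_0>0$. For large $n$, there is a solution $y:(-\infty,0]\to\cM$ of \eqref{eq:tf} with $u=1/\ve=(n+\frac12)^2$, such that $y(t)\to1$ in $H^2$ as $t\to-\infty$, and $Y(s)=y(\ve(s_0-s))$ satisfies
\[
\sup_{s\ge s_0}\|Y(s)-z(s)\|_{H^2}+\|Y-z\|_{L^2(s_0,\infty;H^4)}\le C\ve .
\]
In particular, the end points $y(0)$ of such solutions are dense in $\cM$.
\end{thm}

\begin{proof}
{\em Step 1:} We insert $z^\ve=z+\sum_{j=1}^6\ve^jz_j$ into $\cE$ and expand in $\ve$. The terms up to order $\ve^6$ vanish if
\[
\partial_sz_j-(z^\beta z_j)_{xx}=(F_j)_x,\qquad z_j(0)=0 .
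\]
Here $F_j$ is a sum of products of a smooth function of $z$ with at least one factor from $z_{xxx},z_1,\dots,z_{j-1}$ and their derivatives. These are linear uniformly parabolic problems, and their solutions are even with mean zero. Since $z^\beta\to1$ exponentially with all derivatives, energy estimates and Poincar\'e's inequality show inductively that all derivatives of $z_j$ decay exponentially.

Let $\chi:\R\to[0,1]$ be smooth, with $\chi=0$ for $s\le s_0/2$ and $\chi=1$ for $s\ge s_0$. Then $Z=1+\chi\,(z^\ve-1)$ satisfies the assumptions of Lemma~\ref{lem:inverse} uniformly in $\ve$, and $f=\mathbf 1_{\{s>s_0\}}\cE(Z)$ satisfies $\|f\|_{\mathcal H}\le C\ve^7$.

{\em Step 2:} We solve $\cE(Z+w)-\cE(Z)=-f$ in $\cW$. Since $w$ and $w_x$ are bounded by $C\|w\|_\cW$, the left-hand side is a $C^2$ map from a fixed ball of $\cW$ to $\mathcal H$, and its second derivative is bounded uniformly in $\ve$. By Lemma~\ref{lem:inverse}, the map
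\[
w\mapsto-D\cE(Z)^{-1}\big[f+\cE(Z+w)-\cE(Z)-D\cE(Z)w\big]
\]
is a contraction of a ball of radius $C\ve^4$, with Lipschitz constant $O(\ve)$. For its fixed point, $Y=Z+w$ solves $\cE(Y)=0$ for $s>s_0$, tends to $1$ as $s\to\infty$, and satisfies the claimed estimate. It takes values in $\cM$ for small $\ve$, because $\min\tilde y\le z\le\max\tilde y$.

Finally, $y(0)=z(s_0)+O(\ve)$ in $H^2$, and $z(s_0)\to\tilde y$ as $s_0\to0$. Smooth profiles are dense in $\cM$, so the last claim follows.
\end{proof}

We can now prove the main theorem.

\begin{thm}\label{thm:main}
Let $\beta>0$ and $0\le C_0<1<C_1\le\infty$. Let $y_0\in\cM$ be non-constant, with minimal period $2\pi/p$. Then
\[
\cR(y_0;\cM)=\cM_p .
\]
In particular, if $y_0$ is non-symmetric, then Problem~\ref{prob} has a solution for every $\tilde y\in\cM$ and every $\delta>0$. From the flat film, no other state can be reached.
\end{thm}

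\begin{proof}
Let $p=1$. By Theorems~\ref{thm:manifolds} and \ref{thm:shadow}, the closed set $\cR(y_0;\cM)$ is dense in $\cM$, so it equals $\cM$. The general case follows from Lemma~\ref{lem:wp}(3) and the scaling \eqref{eq:scale}. The flat film is an equilibrium for every control.
\end{proof}

Exact controllability does not hold: reachable states are smooth, and by Lemma~\ref{lem:bu} they have the same minimal period as $y_0$.

\begin{cor}\label{cor:dry}
Let $y_0\in\cM$ be non-symmetric, and let $\tilde y\in C(\overline\Omega)$ be non-negative with mean value one. For every $\delta>0$ there are $T>0$ and a strictly positive trajectory from $y_0$ with $\max|y(T)-\tilde y|<\delta$.
\end{cor}

\begin{proof}
We apply Theorem~\ref{thm:main} with $C_0=0$ and $C_1=\infty$. Then $\tilde y$ is a uniform limit of elements of $\cM$.
\end{proof}

\section{General potentials and prescribed times}\label{sec:short}

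We turn to \eqref{eq:g}. A \emph{potential} is a function $g(t,y)$ which is smooth on $[t_{i-1},t_i]\times(0,\infty)$ for each interval of a finite partition of $[0,T]$. With this freedom, the slow resonances of section~\ref{sec:res} are not needed.

\begin{thm}\label{thm:short}
Let $y_0\in\cM$ be non-symmetric, $\tilde y\in\cM$, and $T,\delta>0$. There is a potential $g$ such that the solution of \eqref{eq:g} stays in $\cM$ and satisfies $\|y(T)-\tilde y\|_{H^2}<\delta$.
\end{thm}

\begin{proof}
We write $y\leadsto y'$ if $y$ can be steered within $\cM$ arbitrarily close to $y'$ in arbitrarily short time. This relation is transitive by continuous dependence. By Lemma~\ref{lem:level}, $z(0)\leadsto z(s)$ for every smooth solution of \eqref{eq:pme} in $\cM$. After a short free evolution, we may assume by Lemma~\ref{lem:bu} that $y_0$ is smooth.

{\em Step 1:} Let $\cD^\pm$ be the set of smooth $y\in\cM$ for which the smooth function $\mp y_x/\sin x$ is positive on $\T$. These sets are convex, and they are open among smooth profiles with respect to $C^2$. Any two points of $\cD^+$, or of $\cD^-$, can be joined exactly in any given time. Indeed, let $y(t)$ run along the segment between them. Then
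\[
-\frac1{y_x}\Big(y^\beta y_{xxx}+\int_0^xy_t\dd x'\Big)
\]
is smooth, periodic and even in $x$. Hence it is a smooth function of $(t,\cos x)$ \cite{Wh}. Since $\cos x\mapsto y(t,x)$ is a diffeomorphism, it has the form $g(t,y(t,x))$ with a smooth $g$, and $y$ solves \eqref{eq:g}.

{\em Step 2:} Consider the non-symmetric states $1+v$ which arise from $y_0$ by finitely many flows \eqref{eq:pme}. We claim that $v_1\ne0$ for one of them. Otherwise, let $p\ge2$ be the lowest non-zero mode of $v$, let $q$ be the lowest one which is not a multiple of $p$, and choose $v$ with $(p,q)$ lexicographically minimal. Under the heat flow $a=1$, the term $2v_pv_q$ eventually dominates $[v^2]_{q-p}$. We then switch to $a(z)=z$, i.e., to $v_s=v_{xx}+\frac12(v^2)_{xx}$. After a short time $v_{q-p}\ne0$, while any given finite set of non-zero modes stays non-zero. This contradicts minimality.

If $v_1\neq0$, the heat flow enters $\cD^+$ or $\cD^-$. Thus $y_0\leadsto y'$ for some $y'\in\cD^+\cup\cD^-$.

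{\em Step 3:} For smooth $y\in\cM$, let $z$ solve the porous medium equation with $z(0)=y$. The proofs of Lemmas~\ref{lem:bvp} and \ref{lem:asym}(1) apply to this equation, with $\mu_k=-k^2$ and with $k^2$ in place of $k^4$ in the norms. They show that $e^s(z(s)-1)\to\alpha(y)e_1$ in $C^2$, where for small $v$
\begin{equation}\label{eq:alpha}
\alpha(1+v)=v_1-\frac\beta2\int_0^\infty e^s\big[(e^{s\partial_x^2}v)^2\big]_1\dd s+O(\|v\|^3).
\end{equation}
The function $\alpha$ is analytic near the flat film. It is analytic along every segment of smooth profiles in $\cM$, since $\alpha(y)=e^s\alpha(z(s))$ and $z(s)$ depends analytically on $y$. If the first mode of $y$ is non-zero, then $\vartheta\mapsto\alpha(1+\vartheta(y-1))$ has only finitely many zeros in $[0,1]$, by \eqref{eq:alpha}. So we may assume that $\tilde y$ is smooth and $\alpha(\tilde y)\ne0$.

Let $y$ be smooth with $\pm\alpha(y)>0$. Then $z(s)\in\cD^\pm$ on $[S,S+1]$ for some $S>s_0$. By Theorem~\ref{thm:shadow}, for large $n$ we have $Y(s_1)\in\cD^\pm$ for some $s_1\in[S,S+1]$. The potential $g=y^\beta/\ve$ steers $Y(s_1)$ to $Y(s_0)$ in the time $\ve(s_1-s_0)$. Together with Step~1, this shows that every point of $\cD^\pm$ can be steered arbitrarily close to $y$ in any prescribed time.

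{\em Step 4:} Let $v=\vartheta(e_2+e_3)+\frac{\beta}{24}\vartheta^2e_1$. By \eqref{eq:alpha},
\[
\alpha(1+v)=\tfrac\beta{24}\vartheta^2-\tfrac\beta{12}\vartheta^2+O(\vartheta^3)<0<v_1
\]
for small $\vartheta>0$. Step~3 leads from $\cD^-$ to $1+v$, and the heat flow leads from there into $\cD^+$. The shift $x\mapsto x+\pi$ exchanges $\cD^+$ and $\cD^-$. Hence $y_0\leadsto y'$ for some $y'\in\cD^\pm$, with the sign of $\alpha(\tilde y)$.

By Step~3, we can fix a potential which steers $y'$ to within $\delta/2$ of $\tilde y$ at the time $T$. For all initial states close to $y'$, and all times slightly smaller than $T$, the distance to $\tilde y$ is then less than $\delta$. We precede this potential by a sufficiently short and accurate passage from $y_0$ to $y'$, and stop at the time $T$.
\end{proof}

\begin{cor}\label{cor:track}
Let $y_0\in\cM$ be non-symmetric and $T>0$. Let $\tilde y\in L^2((0,T)\times\Omega)$ satisfy $C_0\le\tilde y\le C_1$ and have spatial mean value one for almost every $t$. Then
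\[
\inf_g\int_0^T\!\!\int_\Omega|y-\tilde y|^2\dd x\dd t=0,
\]
where the infimum is taken over all potentials for which the solution $y$ of \eqref{eq:g} stays in $\cM$.
\end{cor}

\begin{proof}
By density, we may assume that $\tilde y$ is a step function of time whose values lie in $\cM$ and have a non-zero first mode. We may then also assume that $C_1<\infty$. Let $U\subset\cM$ be a small $H^2$-ball about one of these values; it consists of non-symmetric states. There are a smaller concentric ball $U'$ and a time $\tau>0$ such that the free evolution from $U'$ stays in $U$ up to the time $\tau$. On the corresponding time interval we alternate such free evolutions with passages into $U'$. By Theorem~\ref{thm:short}, the total length of these passages can be made arbitrarily small. Since $y<C_1$, so can their contribution to the integral.
\end{proof}

\end{document}
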